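\documentclass[11pt,oneside,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\bX}{\mathbf X}
\newcommand{\hX}{\hat{\mathbf X}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\title[Universal approximation with a fixed number of weighted words]{Universal approximation of path functionals on It\^o-type rough paths with a fixed number of weighted words}
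\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Benth, Harang and Straum approximate continuous functionals on compact sets of non-geometric $p$-rough paths by polynomials in $n$ linear functionals of the time-extended signature. Their $n$ depends on the functional, the set and the accuracy. We show that $n=d^2+2d+3$ suffices when $p<3$ and the functional depends only on the underlying path in $\RR^d$. With $2d^2+2d+4$ linear functionals, the polynomial can be replaced by one fixed rational function. Both statements hold for every $p$ if the rough paths obey It\^o's exponential formula. For $p<3$, dependence on the bracket is also allowed with $n=O(d^8)$, and if in addition $d=1$, then $n=16$ suffices for every continuous functional. Conversely, for $p>2$ some path functionals require $n\ge d$, and no bound in terms of $d$ alone holds for all $p$ and all functionals.
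\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The payoff of a path-dependent derivative is often a function of a few summary statistics. An Asian option uses one average and a quanto option uses two. Such a contract can be priced from the joint law of its statistics, whatever the model for the underlying assets. A general payoff has no description of this kind. The obvious approximation, which samples the price on a grid, uses more and more variables as the accuracy increases.

The signature of a path, that is, its sequence of iterated integrals, is a systematic source of summary statistics. Let $\hX_{0,T}$ be the signature of the time-extended path $(t,X_t)$. Each finite linear combination $\pi$ of words, called a weighted word, defines a linear functional $\la\pi,\hX_{0,T}\ra$. For geometric rough paths these functionals form an algebra, so a single weighted word approximates any continuous functional on a compact set. See \cite{LLN13,CPS25}, and \cite{CKM26} for paths in Banach spaces. This is the basis of the pricing methods in \cite{Arr18,LNP20}.

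It\^o integration produces non-geometric rough paths, for which the algebra property fails. Benth, Harang and Straum \cite[Thm.~3.3]{BHS24} recover universality in the form
\begin{equation}\label{eq:BHS}
F(\bX)\approx f\big(\la\pi_1,\hX_{0,T}\ra,\dots,\la\pi_n,\hX_{0,T}\ra\big),
\end{equation}
where $f$ is a polynomial. Their Stone--Weierstrass argument gives no bound on $n$. For their applications they assume that the payoff is a function of finitely many weighted words \cite[Hyp.~3.5]{BHS24}, so that $n$ stays fixed as the accuracy increases.

Later work restores the algebra property by enlarging the signature. Ceylan, Kwossek and Pr\"omel \cite{CKP26} treat $2<p<3$ by adding the $d(d+1)/2$ bracket components to the path. Ali and Feng \cite{AF25} use the branched signature. These results concern different features and do not bound $n$ in \eqref{eq:BHS}. To our knowledge, no bound independent of the accuracy has been given for the It\^o signature itself.

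\subsection{Main ideas and contribution}

We prove such a bound. Let $\cK$ be a compact set of $p$-rough paths over $\RR^d$ with $p<3$, and let $F\in C(\cK)$ depend only on the underlying path. The last condition is automatic if $\cK$ contains at most one lift of each path. Theorem \ref{thm:main} shows that \eqref{eq:BHS} holds to any accuracy with
\[
n=d^2+2d+3 .
\]
It also shows that the outer function can be fixed in advance:
\begin{equation}\label{eq:ratio}
F\approx\frac{U\cdot W}{|W|^2},
\end{equation}
where $U$ and $W$ are vectors of $d^2+d+2$ linear functionals each, and $W$ has no zero on $\cK$. Both statements extend to every $p$ for rough paths that obey It\^o's exponential formula, which we call rough paths of It\^o type. For $p<3$ the functional may also depend on the bracket, at the cost of $n=O(d^8)$. For a single asset this covers every continuous functional, with $n=16$.

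The proof has three ingredients. First, complex stochastic exponentials are limits of linear functionals, and their modulus can be made equal to $e^{\gamma\cdot X_{s,t}}$, with no bracket term. Second, suitable vectors of sums of these exponentials never vanish, and their dominant terms locate the increment $X_{s,t}$. Third, functionals over disjoint time intervals can be multiplied. The tensor product of our vectors over $M$ intervals has dimension exponential in $M$. We replace it by a multilinear product that never vanishes on non-zero factors and whose dimension does not depend on $M$.

Several tools are borrowed. The covering by shifted cubes goes back to the superposition theorems of Kolmogorov and Ostrand \cite{Kol57,Ost65}. Sums of Gaussian peaks over a coloured net appear in Donaldson's work \cite{Don96}. The logarithmic form of our result is related to approximation by differences of log-sum-exp functions \cite{CGP20}. Clifford multiplication and generic projection are classical, and we refer to \cite{DL18} for nonsingular bilinear maps.

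Theorem \ref{thm:lower} gives lower bounds. For $p>2$ there is a compact set of It\^o type on which a lookback payoff requires $n\ge d$. In the full generality of \cite[Thm.~3.3]{BHS24}, the number of weighted words needed tends to infinity with $p$. Some restriction is therefore necessary for a bound that depends on $d$ alone.

Our bounds concern the number of weighted words, not their length or their coefficients. For $2<p<3$ and $d\ge2$, we do not treat functionals that distinguish two lifts with the same path and the same bracket.

\subsection{Organization of the paper}

Section \ref{sec:basics} collects the facts we need about signatures and their time extension. Section \ref{sec:main} proves the approximation theorem. Section \ref{sec:lower} obtains lower bounds from martingale price paths. Section \ref{sec:pricing} gives consequences for derivatives, and Section \ref{sec:conclusion} lists open questions.

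\subsection{Notation}

We fix $T>0$, $d\ge1$ and $p\ge1$, and put $N=\lfloor p\rfloor$. Intervals are non-degenerate closed subintervals of $[0,T]$. For $I=[s,t]$ we write $\bX_I=\bX_{s,t}$. Euclidean norms, also of tensors, are denoted by $|\cdot|$. The dot product and the pairing $\la\cdot,\cdot\ra$ are extended bilinearly to complex arguments. The space $C(\cK)$ of real continuous functions carries the supremum norm.

\section{Words, signatures and brackets}\label{sec:basics}

\subsection{Signatures}

A $p$-rough path is a continuous map $(s,t)\mapsto\bX_{s,t}=(1,X^1_{s,t},\dots,X^N_{s,t})$, defined for $0\le s\le t\le T$, with values in the truncated tensor algebra $T^N(\RR^d)$. It satisfies Chen's identity $\bX_{s,t}=\bX_{s,u}\otimes\bX_{u,t}$, and
\[
\omega_{\bX}(I):=\sum_{k=1}^N\sup_{\mathcal P}\sum_{J\in\mathcal P}|X^k_J|^{p/k}<\infty,
\]
where $\mathcal P$ runs over the partitions of $I$. No geometric condition is imposed. We write $X_I=X^1_I$. The space $\mathcal V^p$ of $p$-rough paths has the metric
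\[
\max_{k\le N}\sup_{\mathcal P}\Big(\sum_{J\in\mathcal P}|X^k_J-Y^k_J|^{p/k}\Big)^{k/p}.
\]

We use the following standard facts \cite[Ch.~3]{LQ02}, \cite[Ch.~3]{LCL07}. The function $\omega_\bX$ is continuous and superadditive, and vanishes on the diagonal. There is a unique multiplicative extension of $\bX$ to all levels with finite $p$-variation. It is called the signature, is again denoted by $\bX$, and satisfies
\begin{equation}\label{eq:decay}
|X^k_I|\le \frac{C_p^k\,\omega_\bX(I)^{k/p}}{\Gamma(1+k/p)} .
\end{equation}
For each word $w$ in the letters $1,\dots,d$, the coordinate $\la w,\bX_{s,t}\ra$ is jointly continuous in $(\bX,s,t)$.

If $\cK\subset\mathcal V^p$ is compact, then $\omega_\bX([0,T])$ is bounded on $\cK$. By Dini's theorem, $\omega_\bX(J)\to0$ uniformly on $\cK$ as $|J|\to0$. Hence, for every $\theta>1$,
\begin{equation}\label{eq:mesh}
\sup_{\bX\in\cK}\sum_{J\in\mathcal P}\omega_\bX(J)^\theta\to0\quad\text{as the mesh of $\mathcal P$ tends to zero.}
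\end{equation}

\subsection{Rough paths of It\^o type}

The bracket of $\bX$ is the symmetric matrix
\[
[\bX]_I=X_IX_I^\top-X^2_I-(X^2_I)^\top .
\]
By Chen's identity it is additive over adjacent intervals. For the It\^o lift of a continuous semimartingale it is the quadratic covariation; see \cite[Ch.~5]{FH20}.

\begin{defn}
A $p$-rough path is of \textbf{It\^o type} if, for all intervals $I$ and all $\xi\in\CC^d$,
\begin{equation}\label{eq:ito}
\sum_{k\ge0}\la\xi^{\otimes k},X^k_I\ra=\exp\Big(\xi\cdot X_I-\tfrac12\,\xi\cdot[\bX]_I\xi\Big).
\end{equation}
\end{defn}

\begin{lem}\label{lem:ito}
If the two sides of \eqref{eq:ito} have the same terms of degree $k$ in $\xi$ for $3\le k\le N$ and all $I$, then $\bX$ is of It\^o type. In particular, every $p$-rough path with $p<3$ is of It\^o type.
\end{lem}

\begin{proof}
Fix $\xi$, and let $R_I$ be the left side divided by the right side. Both sides are multiplicative over adjacent intervals, so $R_I=\prod_{J\in\mathcal P}R_J$ for every partition of $I$. The terms of degree at most two agree by the definition of the bracket. Thus \eqref{eq:decay} gives $R_J=1+O(\omega_\bX(J)^{(N+1)/p})$. Since $N+1>p$, \eqref{eq:mesh} gives $R_I=1$.
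\end{proof}

Weakly geometric rough paths are of It\^o type, with zero bracket. For $d=1$ and $p\ge2$, formula \eqref{eq:ito} defines a rough path of It\^o type from any continuous path of finite $p$-variation and any continuous bracket of finite $p/2$-variation.

\begin{defn}
Let $\cK\subset\mathcal V^p$. A function $F$ on $\cK$ is a \textbf{path functional} if it takes the same value on any two elements with the same first level. It is a \textbf{path--bracket functional} if it takes the same value on any two elements with the same first level and the same bracket.
\end{defn}

If $\cK$ contains at most one lift of each path, then every function on $\cK$ is a path functional. This is the case when the lifts are defined by a fixed rule, such as left-point Riemann sums along given partitions. If $d=1$ and $\cK$ consists of rough paths of It\^o type, then \eqref{eq:ito} shows that every function on $\cK$ is a path--bracket functional.

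\subsection{The time extension}

We use the letter $0$ for time. For possibly empty words $w_0,\dots,w_m$ in the letters $1,\dots,d$, set
\begin{equation}\label{eq:time}
\la w_00w_1\cdots0w_m,\hX_{s,t}\ra=\int_{s<t_1<\dots<t_m<t}\ \prod_{j=0}^m\la w_j,\bX_{t_j,t_{j+1}}\ra\dd t_1\cdots\mathrm dt_m,
\end{equation}
where $t_0=s$ and $t_{m+1}=t$. To check Chen's identity at a point $u$, split the domain according to which interval $[t_j,t_{j+1}]$ contains $u$, and apply Chen's identity to that factor. The coordinate of a word of length $k$ is $O((t-s+\omega_\bX([s,t]))^{k/p})$. Hence $\hX$ is the signature of a $p$-rough path above $(t,X_{0,t})$. For $p<3$ this is the usual time extension, which is the one used in \cite{BHS24}.

For words in the letters $0,\dots,d$, Fubini's theorem gives
\begin{equation}\label{eq:insert}
\la w'0w'',\hX_{s,t}\ra=\int_s^t\la w',\hX_{s,u}\ra\la w'',\hX_{u,t}\ra\dd u .
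\end{equation}
Summing over the factorizations of a word $w$ and using Chen's identity, we get
\begin{equation}\label{eq:shuffle}
(t-s)\la w,\hX_{s,t}\ra=\sum_{w'w''=w}\la w'0w'',\hX_{s,t}\ra .
\end{equation}
In particular $\int_0^Tu^k\la w,\hX_{0,u}\ra\dd u$ is a linear functional of $\hX_{0,T}$. So the standing hypothesis of \cite{BHS24} on the time extension holds for \eqref{eq:time}, for every $p$.

\section{Functional approximation with a fixed number of weighted words}\label{sec:main}

Throughout this section $\cK\subset\mathcal V^p$ is compact. We let $\cL\subset C(\cK)$ be the space of functionals $\bX\mapsto\la\pi,\hX_{0,T}\ra$, where $\pi$ is a weighted word in the letters $0,\dots,d$. The theorem of \cite{BHS24} says that the algebra generated by $\cL$ is dense in $C(\cK)$.

\subsection{Products over disjoint intervals}

For an interval $I$, let $\cM(I)$ be the closed linear span in $C(\cK)$ of the products
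\[
\prod_{J\in\mathcal P}\la w_J,\bX_J\ra ,
\]
where $\mathcal P$ is a partition of $I$ and the $w_J$ are words in $1,\dots,d$. If $I_1,\dots,I_M$ is a partition of $I$, then
\begin{equation}\label{eq:prod}
\cM(I_1)\cdots\cM(I_M)\subset\cM(I).
\end{equation}
The next lemma is a version, for several times, of the time-weighting argument that separates points in \cite{CPS25,BHS24}.

\begin{lem}\label{lem:closure}
The space $\cM([0,T])$ is contained in the closure of $\cL$.
\end{lem}

\begin{proof}
Fix words $w_0,\dots,w_m$ with $m\ge1$, the case $m=0$ being trivial. On the simplex $\Delta=\{0\le t_1\le\dots\le t_m\le T\}$, put
\[
\Phi(\bX,t)=\prod_{j=0}^m\la w_j,\bX_{t_j,t_{j+1}}\ra,\qquad t_0=0,\quad t_{m+1}=T .
\]
Given integers $k_j\ge0$, \eqref{eq:shuffle} provides weighted words $\pi_j$ with $(t-s)^{k_j}\la w_j,\bX_{s,t}\ra=\la\pi_j,\hX_{s,t}\ra$. By \eqref{eq:insert},
\[
\int_\Delta\Phi(\bX,t)\prod_{j=0}^m(t_{j+1}-t_j)^{k_j}\dd t=\la\pi_00\pi_1\cdots0\pi_m,\hX_{0,T}\ra .
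\]
These weights span the polynomials on $\Delta$. Hence $\int_\Delta\Phi(\cdot,t)\phi(t)\dd t\in\overline\cL$ for every continuous $\phi$. Let $\phi$ be a probability density whose support shrinks to a given $t^*\in\Delta$. Since $\Phi$ is uniformly continuous on $\cK\times\Delta$, we get $\Phi(\cdot,t^*)\in\overline\cL$.
\end{proof}

By \eqref{eq:prod}, we may combine vectors of functionals over disjoint intervals by any multilinear map. We now construct one whose target does not grow with the number of factors. For an integer $s\ge1$, put
\[
\varrho(s)=m^2-m+2,\qquad m=\lceil s/2\rceil .
\]

\begin{lem}\label{lem:mult}
For each $s\ge1$ there is $c_s\in(0,1]$ with the following property. For every $M\ge1$ there is a multilinear map $\mu_M:(\RR^s)^M\to\RR^{\varrho(s)}$ such that
\[
c_s\prod_{j=1}^M|v_j|\le|\mu_M(v_1,\dots,v_M)|\le\prod_{j=1}^M|v_j| .
\]
\end{lem}

\begin{proof}
Embed $\RR^s$ isometrically in $\CC^m$, and write $(u|v)$ for the Hermitian product, antilinear in $u$. Let $\mathcal S=\bigwedge\CC^m$ be the exterior algebra with its standard norm. Let $\sigma(v)$ be the sum of the operator $v\wedge\cdot$ and its adjoint. Then $\sigma$ is real linear, $\sigma(v)$ is self-adjoint, and $\sigma(v)^2=|v|^2\,\mathrm{Id}$. In particular $|\sigma(v)\psi|=|v||\psi|$ for $\psi\in\mathcal S$.

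The products of an even number of operators $\sigma(v)$ with $|v|=1$ form a compact Lie group $G$, the image of $\mathrm{Spin}(2m)$. Its Lie algebra is spanned by the operators $\sigma(u)\sigma(v)$ with $\operatorname{Re}(u|v)=0$; see \cite[Ch.~I]{LM89}. The orbit $\mathcal O=G\cdot1$ is therefore a compact submanifold of the unit sphere of $\mathcal S$. Its tangent space at $1$ is spanned by the vectors
\[
\sigma(u)\sigma(v)1=u\wedge v+(u|v)\in\textstyle\bigwedge^2\CC^m\oplus i\RR .
\]
Thus $\dim_\RR\mathcal O\le m(m-1)+1<\varrho(s)$.

Let $\mathcal H$ be the space of real linear maps $\mathcal S\to\RR^{\varrho(s)}$. The set $\{(\psi,\Theta)\in\mathcal O\times\mathcal H:\Theta\psi=0\}$ is a smooth vector bundle over $\mathcal O$, of total dimension
\[
\dim\mathcal O+\dim\mathcal H-\varrho(s)<\dim\mathcal H .
\]
Its projection to $\mathcal H$ has measure zero. So some $\Theta\in\mathcal H$ has no zero on $\mathcal O$. Normalize it to have operator norm one, and put $c_s=\min_{\psi\in\mathcal O}|\Theta\psi|>0$.

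For even $M$, set $\mu_M(v_1,\dots,v_M)=\Theta\,\sigma(v_1)\cdots\sigma(v_M)1$. For odd $M$, use $\mu_{M+1}$ with a fixed unit vector as last argument. The bounds hold for unit vectors, and hence in general.
\end{proof}

\subsection{Exponentials with prescribed modulus}

For the rest of this section, $\cK$ consists of rough paths of It\^o type. We treat two cases together. Each has an additive quantity $x_I\in\RR^D$ and an integer $q$.
\begin{itemize}
\item[(A)] Here $p$ and $d$ are arbitrary, $x_I=X_I$, $D=d$ and $q=2$.
\item[(B)] Here $p<3$ or $d=1$, and $x_I=(X_I,[\bX]_I)$, $D=d(d+3)/2$, $q=\varrho(d+1)$.
\end{itemize}
In case (B) we write $\gamma\in\RR^D$ as $(\alpha,Q)$, with $\alpha\in\RR^d$ and $Q$ symmetric, so that $\gamma\cdot x_I=\alpha\cdot X_I+\tr(Q[\bX]_I)$.

\begin{lem}\label{lem:exp}
There is $c\in(0,1]$, depending only on $d$, with the following property. For every finite set $\Gamma\subset\RR^D$ there is $\gamma_0\in\RR^D$ such that, for every $\gamma\in\gamma_0+\Gamma$ and every interval $I$, some $\cE_{I,\gamma}\in\cM(I)^q$ satisfies
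\[
c\,e^{\gamma\cdot x_I}\le|\cE_{I,\gamma}|\le e^{\gamma\cdot x_I}\quad\text{on }\cK .
\]
In case (A) one can take $\gamma_0=0$.
\end{lem}

\begin{proof}
By \eqref{eq:decay}, the series in \eqref{eq:ito} converges uniformly on $\cK$. Its real and imaginary parts thus form an element of $\cM(I)^2$. For $\xi=\alpha+i\beta$, the norm of this element is
\[
\exp\Big(\alpha\cdot X_I+\tfrac12\,\beta\cdot[\bX]_I\beta-\tfrac12\,\alpha\cdot[\bX]_I\alpha\Big).
\]
In case (A), take $\alpha=\beta=\gamma$.

In case (B), let $\gamma_0=(0,\lambda\,\mathrm{Id})$, with $\lambda$ so large that $Q$ is positive semidefinite for all $(\alpha,Q)\in\gamma_0+\Gamma$. Fix such a $\gamma=(\alpha,Q)$ and put $R=\alpha\alpha^\top+2Q$. If $d=1$, then $q=2$ and we take $\beta=\sqrt R$ above.

Suppose now that $p<3$. For an interval $J$, define
\[
a_J=\big(1+\alpha\cdot X_J-2\tr(QX^2_J),\ R^{1/2}X_J\big)\in\cM(J)^{d+1}.
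\]
Since $\tr(Q[\bX]_J)=X_J\cdot QX_J-2\tr(QX^2_J)$, we have, uniformly on $\cK$,
\begin{align*}
|a_J|^2&=1+2\alpha\cdot X_J+2(\alpha\cdot X_J)^2+2\tr(Q[\bX]_J)+O\big(\omega_\bX(J)^{3/p}\big)\\
&=e^{2\gamma\cdot x_J}\Big(1+O\big(\omega_\bX(J)^{3/p}\big)\Big).
\end{align*}
By \eqref{eq:mesh} and additivity, a sufficiently fine partition $J_1,\dots,J_L$ of $I$ satisfies
\[
\tfrac12e^{\gamma\cdot x_I}\le\prod_{l=1}^L|a_{J_l}|\le2e^{\gamma\cdot x_I}\quad\text{on }\cK .
\]
Take $\cE_{I,\gamma}=\frac12\mu_L(a_{J_1},\dots,a_{J_L})$, with $\mu_L$ from Lemma \ref{lem:mult} for $s=d+1$. It belongs to $\cM(I)^q$ by \eqref{eq:prod}. The constant $c=c_{d+1}/4$ works in all cases.
\end{proof}

\subsection{Locating the increments}

Put $\eta=1/(2D+2)$, and consider the pairwise disjoint shifted lattices
\[
\Lambda_\nu=\ZZ^D+2\eta\nu\,(1,\dots,1),\qquad\nu=0,\dots,D .
\]
Let $\Lambda$ be their union. We write $|\cdot|_1$ for the $\ell^1$ norm.

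\begin{lem}\label{lem:lattice}
For every $z\in\RR^D$ there is $y\in\Lambda$ such that $|z-y|^2\le D/4$ and
\[
|z-y-k|^2\ge|z-y|^2+2\eta|k|_1\quad\text{for all }k\in\ZZ^D .
\]
\end{lem}

\begin{proof}
For each coordinate $i$, the $D+1$ numbers $z_i-2\eta\nu$ are spaced $2\eta$ apart modulo $1$. At most one of them is at distance less than $\eta$ from $\frac12+\ZZ$. As there are only $D$ coordinates, some $\nu$ avoids this for every $i$. The point $y\in\Lambda_\nu$ nearest to $z$ then satisfies $|z_i-y_i|\le\frac12-\eta$ for all $i$. Hence
\[
|z-y-k|^2-|z-y|^2\ge\sum_i\big(k_i^2-(1-2\eta)|k_i|\big)\ge2\eta|k|_1 .\qedhere
\]
\end{proof}

With $c$ from Lemma \ref{lem:exp}, fix $\tau>0$ so large that
\begin{equation}\label{eq:tau}
\sum_{k\in\ZZ^D\setminus\{0\}}e^{-2\eta\tau|k|_1}\le\frac c2 .
\end{equation}
Set $r=\varrho(q(D+1))$. The next proposition is our substitute for the shuffle product. It gives a vector $W$ that can be multiplied by a function of the increments, with small relative error, without leaving $\cM([0,T])^r$.

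\begin{prop}\label{prop:carrier}
Let $I_1,\dots,I_M$ be a partition of $[0,T]$, and put $x=(x_{I_1},\dots,x_{I_M})$. There is $C\ge1$, depending only on $d$ and $M$, such that for every $h>0$ there are $\gamma_0\in\RR^D$ and $W\in\cM([0,T])^r$ with the following properties.
\begin{itemize}
\item[(i)] On $\cK$ we have $C^{-1}\Psi\le|W|\le C\Psi$, where
\[
\Psi=\exp\Big(\gamma_0\cdot x_{[0,T]}+\frac{\tau}{h^2}\sum_{j=1}^M|x_{I_j}|^2\Big).
\]
In case (A), $\gamma_0=0$.
\item[(ii)] For every Lipschitz function $g:(\RR^D)^M\to\RR$ there is $U_g\in\cM([0,T])^r$ with
\[
|U_g-g(x)W|\le Ch\Lip(g)\,|W|\quad\text{on }\cK .
\]
\end{itemize}
\end{prop}

\begin{proof}
Put $z_j=x_{I_j}/h$, a bounded function on $\cK$. Let $Y$ be the finite set of points of $\Lambda$ within distance $\sqrt D$ of $z_j(\cK)$ for some $j$. Apply Lemma \ref{lem:exp} to $\Gamma=\{2\tau y/h:y\in Y\}$.

Regard $\RR^{q(D+1)}$ as $D+1$ blocks of size $q$, indexed by $\nu$. For $y\in Y\cap\Lambda_\nu$, let $b_{j,y}\in\cM(I_j)^{q(D+1)}$ be equal to
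\[
e^{-\tau|y|^2}\,\cE_{I_j,\gamma_0+2\tau y/h}
\]
in block $\nu$, and zero in the other blocks. Put $\psi_j=\exp(\gamma_0\cdot x_{I_j}+\tau|z_j|^2)$, so that $\Psi=\prod_j\psi_j$. Completing the square gives
\begin{equation}\label{eq:peak}
c\,\psi_je^{-\tau|z_j-y|^2}\le|b_{j,y}|\le\psi_je^{-\tau|z_j-y|^2}.
\end{equation}
Define $b_j=\sum_{y\in Y}b_{j,y}$ and
\[
C_1=\sup_{z\in\RR^D}\sum_{y\in\Lambda}(1+|z-y|)e^{-\tau|z-y|^2}<\infty .
\]
Then $|b_j|\le C_1\psi_j$.

For a lower bound, fix $\bX\in\cK$ and let $y\in\Lambda_\nu$ be given by Lemma \ref{lem:lattice} for $z=z_j(\bX)$. Then $y\in Y$. The other contributions to block $\nu$ of $b_j$ come from points $y+k$ with $k\in\ZZ^D\setminus\{0\}$. By \eqref{eq:peak} and \eqref{eq:tau},
\[
|b_j|\ge\psi_je^{-\tau|z_j-y|^2}\Big(c-\sum_{k\ne0}e^{-2\eta\tau|k|_1}\Big)\ge c'\psi_j,
\qquad c'=\frac c2e^{-\tau D/4}.
\]

Take $\mu_M$ from Lemma \ref{lem:mult} for $s=q(D+1)$, and set
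\begin{align*}
W&=\mu_M(b_1,\dots,b_M),\\
U_g&=\sum_{y_1,\dots,y_M\in Y}g(hy_1,\dots,hy_M)\,\mu_M(b_{1,y_1},\dots,b_{M,y_M}).
\end{align*}
Both belong to $\cM([0,T])^r$ by \eqref{eq:prod}. The bounds on $b_j$ give
\[
c_s(c')^M\Psi\le|W|\le C_1^M\Psi ,
\]
which proves (i). By multilinearity, $W$ is the same sum as $U_g$ with $g$ replaced by $1$. Moreover,
\[
|g(hy_1,\dots,hy_M)-g(x)|\le h\Lip(g)\sum_{j}|z_j-y_j|\le h\Lip(g)\prod_{j}(1+|z_j-y_j|).
\]
Together with \eqref{eq:peak}, this gives $|U_g-g(x)W|\le h\Lip(g)\,C_1^M\Psi$. The lower bound on $|W|$ now yields (ii). None of $c_s$, $c'$, $C_1$ depends on $h$ or $\cK$.
\end{proof}

\subsection{Universal approximation}

We can now prove the main result.

\begin{thm}[Universal approximation with a fixed number of weighted words]\label{thm:main}
Let $\cK\subset\mathcal V^p$ be a compact set of rough paths of It\^o type, which is no restriction if $p<3$. Let $F\in C(\cK)$ and $\epsilon>0$. Assume one of the following.
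\begin{itemize}
\item[(A)] $F$ is a path functional. In this case put $r=d^2+d+2$.
\item[(B)] $F$ is a path--bracket functional, and $p<3$ or $d=1$. In this case put $r=\varrho\big(\binom{d+2}2\varrho(d+1)\big)=O(d^8)$.
\end{itemize}
Then there are $U,W\in\cL^r$ such that $W$ has no zero on $\cK$ and
\begin{equation}\label{eq:main}
\sup_{\cK}\Big|F-\frac{U\cdot W}{|W|^2}\Big|<\epsilon .
\end{equation}
In case (A) there are also $a,b>0$, $\ell\in\cL$ and $V\in\cL^r$, with no zero on $\cK$, such that
\begin{equation}\label{eq:log}
\sup_\cK\Big|F-\big(\ell-b|X_{0,T}|^2+a\log|V|\big)\Big|<\epsilon .
\end{equation}
Consequently, with $n=d^2+2d+3$ in case (A) and $n=2r$ in case (B), there are weighted words $\pi_1,\dots,\pi_n$ and a polynomial $f$ on $\RR^n$ such that
\begin{equation}\label{eq:poly}
\sup_{\bX\in\cK}\big|F(\bX)-f\big(\la\pi_1,\hX_{0,T}\ra,\dots,\la\pi_n,\hX_{0,T}\ra\big)\big|<\epsilon .
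\end{equation}
\end{thm}

\begin{proof}
In both cases $r=\varrho(q(D+1))$. The map $\bX\mapsto(x_{[0,t]})_{t\le T}$ is continuous from $\cK$ to $C([0,T];\RR^D)$, and $F$ is constant on its fibres. Since $\cK$ is compact, $F$ descends to a continuous function on the image. Evaluations at single times separate the points of this image. The Stone--Weierstrass theorem therefore gives a partition $I_1,\dots,I_M$ and a polynomial $g$ with
\[
\sup_\cK|F-g(x)|<\epsilon/3,\qquad x=(x_{I_1},\dots,x_{I_M}).
\]
After multiplying by a cutoff, we may assume that $g$ is bounded and Lipschitz. Let $C$ be the constant of Proposition \ref{prop:carrier}.

Choose $h$ with $Ch\Lip(g)<\epsilon/3$. Then
\[
\Big|\frac{U_g\cdot W}{|W|^2}-g(x)\Big|\le\frac{|U_g-g(x)W|}{|W|}<\frac\epsilon3 .
\]
Since $|W|$ is bounded away from zero on $\cK$, Lemma \ref{lem:closure} lets us replace $U_g$ and $W$ by elements of $\cL^r$, with a further error below $\epsilon/3$. This proves \eqref{eq:main}.

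In case (A), first choose $a>0$ with $a\log(2C)<\epsilon/3$. The function $\tilde g=e^{g/a}$ is Lipschitz and has a positive infimum. Then choose $h$ so small that $Ch\Lip(\tilde g)\le\frac12\inf\tilde g$. This order of choices is possible because $C$ does not depend on $h$. Proposition \ref{prop:carrier} gives
\[
(2C)^{-1}\tilde g(x)\Psi\le|U_{\tilde g}|\le2C\,\tilde g(x)\Psi .
\]
Taking logarithms and putting $b=a\tau/h^2$, we obtain
\[
\Big|a\log|U_{\tilde g}|-b\sum_j|X_{I_j}|^2-g(x)\Big|<\frac\epsilon3 .
\]
Now
\[
\sum_j|X_{I_j}|^2=|X_{0,T}|^2-2\sum_{i<j}X_{I_i}\cdot X_{I_j},
\]
and the last sum belongs to $\cM([0,T])$. By Lemma \ref{lem:closure}, we can approximate $2b\sum_{i<j}X_{I_i}\cdot X_{I_j}$ by some $\ell\in\cL$, and $U_{\tilde g}$ by some $V\in\cL^r$ without zeros. This proves \eqref{eq:log}.

The approximant in \eqref{eq:main} is a function of $2r$ elements of $\cL$. The one in \eqref{eq:log} is a function of $r+d+1=d^2+2d+3$ elements. In each case the function is continuous on the joint range of these elements, which is compact. Approximating it there by a polynomial gives \eqref{eq:poly}.
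\end{proof}

\begin{cor}\label{cor:scalar}
Let $d=1$, and let $\cK\subset\mathcal V^p$ be a compact set of rough paths of It\^o type, for instance any compact set if $p<3$. Then \eqref{eq:poly} holds with $n=16$ for every $F\in C(\cK)$ and every $\epsilon>0$. If $F$ is a path functional, it holds with $n=6$.
\end{cor}

\begin{proof}
Every $F$ is a path--bracket functional, and $\varrho(3\varrho(2))=\varrho(6)=8$. The second statement is case (A).
\end{proof}

\begin{rem}
The vector $W$ in Proposition \ref{prop:carrier} does not depend on $g$. Finitely many payoffs can therefore share one denominator in \eqref{eq:main}: take a common partition and a common $h$. Once $W$ is fixed, the approximant is linear in the coefficients of $U$.
\end{rem}

\section{Martingale price paths and lower bounds}\label{sec:lower}

If there are fewer weighted words than assets, then at each time some direction of price movement leaves the conditional expectations of all the linear functionals unchanged. A martingale that moves only in such directions cannot be told apart from the constant path. Martingales steered along level sets are familiar from the stochastic representation of curvature flows \cite{ST03}. We carry out the argument for noise that may enter the first $k$ tensor levels.

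Let $\mathbf 1$ denote the constant rough path, and put
\[
F_k(\bX)=\max_{t\le T}\big|(X^1_{0,t},\dots,X^k_{0,t})\big| .
\]

\begin{thm}\label{thm:lower}
Let $k\ge1$ and $p>2k$, and let $E\ne\{0\}$ be a linear subspace of $\bigoplus_{j=1}^k(\RR^d)^{\otimes j}$. There are $\delta>0$ and a compact set $\cK\subset\mathcal V^p$ such that
\[
\sup_{\bX\in\cK}\big|F_k(\bX)-f\big(\la\pi_1,\hX_{0,T}\ra,\dots,\la\pi_n,\hX_{0,T}\ra\big)\big|\ge\frac\delta2
\]
for all $n<\dim E$, all weighted words $\pi_i$ and all functions $f:\RR^n\to\RR$. The elements of $\cK$ take values in the unital subalgebra $\mathcal A_E$ of $T^N(\RR^d)$ generated by $E$. If $k=1$, they are of It\^o type.
\end{thm}

\begin{proof}
Let $B$ be a scalar Brownian motion, and let $v$ be an $E$-valued predictable step process with $|v_t|=1$. Solve the It\^o equation
\[
\mathrm d\bX_{0,t}=\bX_{0,t}\otimes v_t\dd B_t,\qquad\bX_{0,0}=1,
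\]
level by level, and put $\bX_{s,t}=\bX_{0,s}^{-1}\otimes\bX_{0,t}$. This solves the same equation started at time $s$. All constants below are independent of $v$.

\emph{Step 1: the compact set.} The Burkholder--Davis--Gundy inequality and induction on $j$ give
\[
\|X^j_{s,t}\|_{L^\kappa}\le C_{j,\kappa}(t-s)^{j/(2k)},\qquad j\ge1,\ \kappa\ge2 .
\]
Fix $\beta$ with $\max\{1/p,1/(2k+1)\}<\beta<1/(2k)$. On the group of tensors with constant term $1$, truncated at any level, the function $\|g\|=\max_{j\ge1}(j!|g^j|)^{1/j}$ is subadditive and satisfies $\|g^{-1}\|\le C\|g\|$. Apply Kolmogorov's criterion \cite[App.~A]{FV10} in the metric $\|g^{-1}g'\|+\|g'^{-1}g\|$. It shows that
\[
\sup_{s<t}\frac{|X^j_{s,t}|}{(t-s)^{j\beta}}
\]
has all moments bounded independently of $v$, for every $j$. By uniqueness of the extension, $\bX$ is almost surely the signature of its truncation at level $N$.

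Let $\cK$ be the set of $\mathcal A_E$-valued multiplicative functionals with $|X^j_{s,t}|\le R(t-s)^{j\beta}$ for $1\le j\le N$. For large $R$ we have $\PP(\bX\in\cK)\ge3/4$ for all $v$. Since $\beta>1/p$, the Arzel\`a--Ascoli theorem and interpolation show that $\cK$ is compact in $\mathcal V^p$. It contains $\mathbf 1$. If $k=1$, its elements have finite $1/\beta$-variation with $1/\beta<3$, so they are of It\^o type by Lemma \ref{lem:ito}.

\emph{Step 2: the process moves.} Let $Z_t=(X^1_{0,t},\dots,X^k_{0,t})$, and let $\Pi$ denote truncation at level $k$. Then
\[
\mathrm dZ_t=\big(v_t+\Pi(Z_t\otimes v_t)\big)\dd B_t .
\]
Choose $0<\delta\le\sqrt T/4$ so small that $|\Pi(z\otimes v)|\le1/2$ whenever $|z|\le\delta$ and $|v|=1$. Let $\zeta$ be the first time at which $|Z|=\delta$, with $\zeta=\infty$ if there is none. By It\^o's isometry,
\[
\delta^2\ge\EE|Z_{\zeta\wedge T}|^2\ge\tfrac14\EE[\zeta\wedge T]\ge\tfrac T4\,\PP(\zeta>T).
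\]
Hence $\PP(\zeta>T)\le1/4$. With Step 1,
\begin{equation}\label{eq:half}
\PP\big(\bX\in\cK,\ F_k(\bX)\ge\delta\big)\ge\tfrac12 .
\end{equation}

\emph{Step 3: the choice of $v$.} Fix $\pi_1,\dots,\pi_n$ with $n<\dim E$, and write $\ell(\bX)=(\la\pi_i,\hX_{0,T}\ra)_{i\le n}$. Let $e_0$ be the basis vector of the time letter. Splitting words at their last $0$ in \eqref{eq:time} gives
\[
\hX_{0,t}=\Big(1+\int_0^t\hX_{0,u}\otimes e_0\otimes\bX_{0,u}^{-1}\dd u\Big)\otimes\bX_{0,t}.
\]
Therefore $\mathrm d\hX_{0,t}=\hX_{0,t}\otimes(e_0\dd t+v_t\dd B_t)$. Define $P_t\in\RR^n$ and a linear map $H_t:E\to\RR^n$ by
\[
P_t^i=\la\pi_i,\hX_{0,t}\otimes e^{(T-t)e_0}\ra,\qquad
(H_tu)^i=\la\pi_i,\hX_{0,t}\otimes u\otimes e^{(T-t)e_0}\ra .
\]
Then $P_0=\ell(\mathbf 1)$, $P_T=\ell(\bX)$ and $\mathrm dP_t=H_tv_t\dd B_t$. The entries of $H_t$ are finite linear combinations of coordinates of $\hX_{0,t}$, with coefficients polynomial in $t$. The equation for $\hX$ thus gives $\EE|H_t-H_s|^2\le C|t-s|$, where $C$ depends on the $\pi_i$ but not on $v$.

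Let $L\ge1$ and $t_j=jT/L$. Since $n<\dim E$, each $H_t$ has a non-trivial kernel. Define $v$ recursively by letting its value on $(t_j,t_{j+1}]$ be a unit vector in $\ker H_{t_j}$. For a measurable choice, project a fixed basis of $E$ onto this kernel and normalize the first non-zero projection. Then
\[
\EE|\ell(\bX)-\ell(\mathbf 1)|^2=\sum_j\int_{t_j}^{t_{j+1}}\EE|(H_t-H_{t_j})v_t|^2\dd t\le\frac{CT^2}L .
\]
By \eqref{eq:half} and Markov's inequality, there is $\bX^{(L)}\in\cK$ with $F_k(\bX^{(L)})\ge\delta$ and $|\ell(\bX^{(L)})-\ell(\mathbf 1)|^2\le4CT^2/L$.

A limit point $\bX^*\in\cK$ satisfies $F_k(\bX^*)\ge\delta$ and $\ell(\bX^*)=\ell(\mathbf 1)$. Since $F_k(\mathbf 1)=0$, every function of $\ell$ has error at least $\delta/2$ at one of these two points.
\end{proof}

\begin{cor}\label{cor:lower}
Fix $p$ and $d$. Suppose that one value of $n$ gives \eqref{eq:poly} for all $\epsilon>0$ and all pairs $(\cK,F)$ in a given class.
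\begin{itemize}
\item[(i)] For continuous path functionals on compact sets of It\^o type, with $p>2$, we have $n\ge d$.
\item[(ii)] For all continuous functionals on all compact sets, with $p>2k$, we have $n\ge d+d^2+\dots+d^k$.
\item[(iii)] For all continuous functionals on compact sets of It\^o type, with $d,k\ge2$ and $p>2k$, we have $n\ge\sum_{j=1}^k\big(d^j-\binom{d+j-1}{j}\big)$.
\end{itemize}
\end{cor}

\begin{proof}
For (i), take $k=1$ and $E=\RR^d$. The lookback payoff $F_1=\max_t|X_{0,t}|$ is a path functional. For (ii), take $E=\bigoplus_{j=1}^k(\RR^d)^{\otimes j}$.

For (iii), let $E$ be spanned by the tensors of degree $1,\dots,k$ whose symmetrization is zero. Such tensors pair to zero with every $\xi^{\otimes j}$, and so do their products. Every element of $\cK$ therefore satisfies $\la\xi^{\otimes j},X^j_I\ra=0$ for $1\le j\le N$. Its first level and its bracket vanish, and it is of It\^o type by Lemma \ref{lem:ito}.
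\end{proof}

For $p>2$, the least number of weighted words that always suffices in case (A) thus lies between $d$ and $d^2+2d+3$. Part (ii) shows that the first statement of Corollary \ref{cor:scalar} fails for $p>34$ if the It\^o type assumption is removed. Part (iii) shows that, for $d\ge2$, a bound independent of $p$ also requires a restriction on $F$.

\section{Approximation of path-dependent derivatives}\label{sec:pricing}

Formula \eqref{eq:log} is a static replication result. Indeed,
\[
|X_{0,T}|^2=\tr[\bX]_{0,T}+2\tr X^2_{0,T},
\]
and the last term belongs to $\cL$. On a compact set of It\^o type, every continuous path functional is therefore uniformly close to a portfolio of three claims. These are a linear signature payoff, a short position in the total realized variance, and a long position in a log contract on the length of a vector of $d^2+d+2$ linear signature payoffs.

For prices we obtain the following statement, which is uniform over a family of models. It uses the signature correlators of \cite{BHS24}.

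\begin{cor}
Let $p<3$, and let $F$ be a bounded continuous path functional on $\mathcal V^p$. Let $\mathcal Q$ be a uniformly tight family of Borel probability measures on $\mathcal V^p$, and put $n=d^2+2d+3$. For every $\epsilon>0$ there are weighted words $\pi_1,\dots,\pi_n$ and a bounded continuous $f:\RR^n\to\RR$ such that
\[
\sup_{\PP\in\mathcal Q}\EE_\PP\big|F(\bX)-f\big(\la\pi_1,\hX_{0,T}\ra,\dots,\la\pi_n,\hX_{0,T}\ra\big)\big|<\epsilon .
\]
If all measures in $\mathcal Q$ are carried by one compact set, then $f$ can instead be a polynomial $\sum_m\alpha_mx^m$. In that case, for every $\PP\in\mathcal Q$,
\[
\Big|\EE_\PP[F]-\sum_m\alpha_m\rho_m(\PP)\Big|<\epsilon,\qquad
\rho_m(\PP)=\EE_\PP\Big[\prod_{i=1}^n\la\pi_i,\hX_{0,T}\ra^{m_i}\Big].
\]
\end{cor}

\begin{proof}
Choose a compact set $\cK$ with $2\|F\|_\infty\PP(\cK^c)\le\epsilon/3$ for all $\PP\in\mathcal Q$. Apply Theorem \ref{thm:main} on $\cK$ with accuracy $\epsilon/3$, and truncate the polynomial at $\pm\|F\|_\infty$. The error is then at most $\epsilon/3$ on $\cK$ and at most $2\|F\|_\infty$ elsewhere. If $\cK$ carries all the measures, no truncation is needed.
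\end{proof}

The same proof, with $n$ from case (B), covers payoffs that also depend on realized variances and covariances.

\section{Conclusion}\label{sec:conclusion}

For path functionals on compact sets of It\^o type, the number of weighted words in the theorem of Benth, Harang and Straum can be bounded by a quadratic function of the number of assets. In this setting their structural hypothesis on payoffs holds up to an arbitrarily small error, with an outer function that is the same for all payoffs.

Three questions remain open. The first is the true order of growth between $d$ and $d^2$. The second is whether a bounded number of weighted words suffices, for $2<p<3$ and $d\ge2$, when the functional depends on the L\'evy area as a variable separate from the path and the bracket. The third is whether a bound depending only on $p$ and $d$ exists for $p\ge3$ without the It\^o type assumption.

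\end{document}
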